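\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\operatorname{E}}
\newcommand{\p}{\operatorname{P}}
\newcommand{\Fb}{\overline F}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{\widehat\varepsilon}

\title{\bf How Many Moments Do Extremal Specification Tests Need?\\
Sharp Bounds for First-Order AR--GARCH Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Hoga (2021) proposed portmanteau tests that count joint exceedances among the $k$ largest of $n$ absolute standardized residuals. Their null limits are the same for all root-$n$ consistent estimators. For ARMA--GARCH models, this result assumes errors with more than two moments. We show that no moment condition of order below two can replace that assumption. We study infinite-variance AR(1)--GARCH(1,1) models with a nonzero autoregressive coefficient and a symmetric, positive innovation density of tail index $\alpha>2$, with $k$ polynomially separated from $\sqrt n$ and $n$. For ARCH(1) errors and at least two lags, we find a necessary and sufficient condition on $k$ for the limits to hold for all root-$n$ consistent estimators. Beyond this boundary, a correct model fitted by a standard self-weighted estimator is rejected with probability tending to one. The critical tail index of the errors is $\max\{1,2(\alpha-1)/(\alpha+1)\}$. For models with a positive GARCH coefficient, a finite mean is sufficient, and no lower moment is.
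\end{abstract}

\section{Motivation}

A volatility model used for risk forecasting should leave no clusters among its largest standardized residuals. \citet{DMC12} check this graphically with the extremogram. \citet{Hog21} turns the check into two formal tests, whose attraction is that the fitting step can be ignored. Any root-$n$ consistent estimator may be used, and the critical values are those for independent data. Related results for univariate tail quantities are due to \citet{Cea07}, \citet{Hil15}, \citet{KL16} and \citet{Hog19}. The usual explanation is that the estimator converges faster than the tail statistic.

\citet{Hog21} verifies his conditions for two model classes, under rather different assumptions. For APARCH models with positive coefficients, strict stationarity is enough (his Theorem~3). For ARMA--GARCH models, the errors need a moment of order above two (his Theorem~4), which already excludes integrated GARCH. One may suspect that this restriction is technical. The tests depend on the residuals only through ranks. Moreover, the self-weighted estimators of \citet{Lin07} and \citet{ZL11} are asymptotically normal under any fractional moment of the errors, and \citet{Hog21} names self-weighted QML among the admissible methods. We know of no earlier result that decides whether the tests remain valid for such models.

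We show that the restriction is real. For every $r<2$ there is an AR(1)--ARCH(1) model with Student's $t$ innovations and a finite $r$-th moment whose self-weighted fit is rejected with probability tending to one, for an admissible number $k$ of exceedances and at least two lags. The example comes from an exact boundary. For AR(1)--ARCH(1) models with symmetric heavy-tailed innovations (Assumptions~\ref{a:f}--\ref{a:k} below) and at least two lags, Theorem~\ref{t:arch} characterizes the sequences $k$ for which the tests are valid with every root-$n$ consistent estimator. For GARCH(1,1) errors, Theorem~\ref{t:garch} gives a different sufficient condition and shows that it is necessary for a family of models with a small GARCH coefficient. Both theorems also prove validity in many infinite-variance models, including the integrated ones.

Informally, the failure arises as follows. After a burst, volatility may fall much faster than the level of the series. An error of order $n^{-1/2}$ in the autoregressive coefficient then shifts the fitted errors by an amount comparable to the volatility. If a true error happens to match this shift, the fitted error is close to zero, the ARCH filter predicts a small variance, and the next residual is extreme. Two such coincidences create a joint exceedance at lag two. These spurious pairs can have a heavier tail than the genuine ones, so that moving further into the tail makes the estimation effect larger. A GARCH filter needs many consecutive coincidences to be misled this badly, which is why it tolerates heavier tails.

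Our tail bounds use the exponential change of measure familiar from the theory of \citet{Kes73} and \citet{Gol91}. The marginal tails of AR--GARCH processes are described by \citet{Lan11}. We need instead the joint tail of the volatility and of the ratio of level to volatility.

Section~\ref{s:main} states the results, Section~\ref{s:ex} works out two examples, and Section~\ref{s:con} concludes. All proofs are in the appendices.

\section{Main Results}\label{s:main}

\subsection{The Model and its Tail Indices}

We observe $Y_1,\ldots,Y_n$ from the strictly stationary solution of
\begin{equation}\label{e:model}
Y_t=\phi Y_{t-1}+X_t,\qquad X_t=\sigma_t\eps_t,\qquad
\sigma_t^2=\omega+aX_{t-1}^2+\beta\sigma_{t-1}^2 .
\end{equation}
We call $X_t$ the errors and $\eps_t$ the innovations. Put $\Fb(x)=\p\{|\eps_t|>x\}$ and $M_t=(\beta+a\eps_t^2)^{1/2}$.

\begin{assumption}\label{a:f}
The $\eps_t$ are i.i.d.\ with unit variance and an even, continuous, strictly positive density $f$. As $x\to\infty$, $2xf(x)/\Fb(x)\to\alpha\in(2,\infty)$.
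\end{assumption}

The last requirement is the von Mises condition used by \citet{Hog21}. Standardized Student's $t$ distributions satisfy Assumption~\ref{a:f}.

\begin{assumption}\label{a:par}
$\omega>0$, $a>0$, $\beta\ge0$, $a+\beta\ge1$, $\E\log M_t<0$ and $0<|\phi|<1$.
\end{assumption}

Thus the errors are strictly stationary \citep{Nel90} with infinite variance, which is the case left out by \citet{Hog21}. Their tail index is the unique $\kappa\in(0,2]$ with
\[
\E M_t^\kappa=1,
\]
and for $r>0$ we have $\E|X_t|^r<\infty$ if and only if $r<\kappa$.

A second index governs the ratio $Y_{t-1}/\sigma_t$. If $|\phi|>\sqrt\beta$, let $\tau$ be the positive root of
\begin{equation}\label{e:tau}
|\phi|^\tau\,\E M_t^{\kappa-\tau}=1 .
\end{equation}
Otherwise put $\tau=\infty$. The left-hand side of \eqref{e:tau} is strictly convex in $\tau$, equals $1$ at $0$, and equals $|\phi|^\kappa<1$ at $\kappa$. It diverges as $\tau\to\infty$ if $\beta>0$, and as $\tau\uparrow\kappa+1$ if $\beta=0$. Hence the root is unique and $\tau>\kappa$, with $\tau<\kappa+1$ if $\beta=0$. By Jensen's inequality, $\E M_t^{-s}>1$ for $s>0$, so $\tau\downarrow\kappa$ as $|\phi|\uparrow1$.

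\subsection{Estimators and Test Statistics}

Let $\widehat\theta=(\widehat\phi,\widehat\omega,\widehat a,\widehat\beta)$ estimate $\theta=(\phi,\omega,a,\beta)$. If $\beta=0$, an ARCH(1) model is fitted, so that $\widehat\beta=0$. We call $\widehat\theta$ a \emph{root-$n$ estimator} if $\sqrt n(\widehat\theta-\theta)=O_{\p}(1)$. It is \emph{nondegenerate} if also $1/(\sqrt n|\widehat\phi-\phi|)=O_{\p}(1)$.

The self-weighted estimator of \citet[Theorems~2.2 and~2.3]{ZL11} is a nondegenerate root-$n$ estimator in our setting. It is asymptotically normal with nonsingular covariance when the parameter is interior, $X_t$ has some fractional moment, and $\eps_t$ has finite variance, median zero and a bounded continuous density that is positive at zero. Its normalization $\E|\eps_t|=1$ multiplies all residuals by one constant and does not affect the tests. If $\E\eps_t^4<\infty$, the self-weighted QML estimator of \citet{Lin07} is another example.

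The residuals are $\heps_t=\widehat X_t/\widehat\sigma_t$, where $\widehat X_t=Y_t-\widehat\phi Y_{t-1}$ and $\widehat\sigma_t^2=\widehat\omega+\widehat a\widehat X_{t-1}^2+\widehat\beta\widehat\sigma_{t-1}^2$, with zero initial values. Let $|\heps|_{(1)}\ge\cdots\ge|\heps|_{(n)}$ be their ordered absolute values.

\begin{assumption}\label{a:k}
For some $\gamma_0>0$ and all large $n$, $n^{1/2+\gamma_0}\le k\le n^{1-\gamma_0}$.
\end{assumption}

This is slightly stronger than the conditions $k/\sqrt n\to\infty$ and $k/n\to0$ of \citet{Hog21}. It covers his recommendation $k=\lfloor0.11n^{0.99}\rfloor$. Define $p$, $\lambda$ and $b$ by
\[
p=k/n,\qquad \lambda=k^2/n,\qquad \Fb(b)=p .
\]
The standardized number of joint exceedances at lag $d$ is
\[
T_d(x,y)=\frac1{\sqrt\lambda}\Bigg[\sum_{t=d+1}^n
\one\big\{|\heps_t|>|\heps|_{(\lfloor kx\rfloor+1)},\ |\heps_{t-d}|>|\heps|_{(\lfloor ky\rfloor+1)}\big\}-\lambda xy\Bigg].
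\]
For fixed $D\in\mathbb N$, $x,y>0$ and $\iota\in(0,1/2)$, the two test statistics are
\[
\mathcal P_n^{(D)}=\frac1{xy}\sum_{d=1}^DT_d^2(x,y),\qquad
\mathcal F_n^{(D)}=\sum_{d=1}^D\int_\iota^{1-\iota}T_d^2(2-2z,2z)\,\mathrm dz .
\]
Their critical values are taken from the limits
\begin{equation}\label{e:lim}
\mathcal P_n^{(D)}\overset d\longrightarrow\chi_D^2,\qquad
\mathcal F_n^{(D)}\overset d\longrightarrow4\sum_{d=1}^D\int_\iota^{1-\iota}\mathbb B_d^2(z)\,\mathrm dz,
\end{equation}
where the $\mathbb B_d$ are independent Brownian bridges. Below, divergence of $T_d$ is meant in probability, uniformly on compact subsets of $(0,\infty)^2$. If it occurs for some $d\le D$, both tests reject with probability tending to one.

\subsection{ARCH Errors}

\begin{thm}\label{t:arch}
Let Assumptions~\ref{a:f}--\ref{a:k} hold with $\beta=0$, and put
\[
\mu_n=\frac{n^{(3-\tau)/2}}{k\,b^{2+\kappa}} .
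\]
\begin{enumerate}
\item[(a)] If $\mu_n\to0$, then \eqref{e:lim} holds for every $D\ge1$ and every root-$n$ estimator.
\item[(b)] If $\mu_n\to\infty$, then $T_2\to+\infty$ for every nondegenerate root-$n$ estimator.
\item[(c)] If $\mu_n\not\to0$ and $D\ge2$, then both limits in \eqref{e:lim} fail for some root-$n$ estimator.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:arch}. The quantity $\mu_n$ compares $n^{1-\tau/2}b^{-2-\kappa}$, the order of the number of spurious pairs, with the standard deviation $\sqrt\lambda$ of the number of genuine pairs. For $k=n^\gamma$, regular variation gives
\begin{equation}\label{e:exp}
\frac{\log\mu_n}{\log n}=\frac{1-\tau}2+(1-\gamma)\Big(1-\frac{2+\kappa}\alpha\Big)+o(1).
\end{equation}
If $\alpha>2+\kappa$, and in particular if $\alpha>4$, this is decreasing in $\gamma$. Using fewer exceedances then works against the test.

\subsection{GARCH Errors}

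\begin{thm}\label{t:garch}
Let Assumptions~\ref{a:f}--\ref{a:k} hold with $\beta>0$, and put $\mu_n=k\,n^{-(1+\tau)/2}$, with $\mu_n=0$ if $\tau=\infty$.
\begin{enumerate}
\item[(a)] If $\mu_n\to0$, and in particular if $\tau\ge1$, then \eqref{e:lim} holds for every $D\ge1$ and every root-$n$ estimator.
\item[(b)] Fix $f,\phi,\omega,a$ such that the model with $\beta=0$ satisfies Assumption~\ref{a:par} and has $\tau<1$. There is a $\beta_0>0$ such that the following holds for $0<\beta<\beta_0$. If $\mu_n\to\infty$, then $T_d\to-\infty$ for every $d$ and every nondegenerate root-$n$ estimator. If $\mu_n\not\to0$, then for each $D\ge1$ both limits in \eqref{e:lim} fail for some root-$n$ estimator.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:garch}. The distortion has the opposite sign to that in Theorem~\ref{t:arch}. Here, isolated spurious exceedances raise the empirical threshold and leave too few pairs above it.

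\subsection{The Moment Thresholds}

\begin{cor}\label{c:mom}
Let Assumptions~\ref{a:f} and~\ref{a:par} hold, and let $D\ge2$.
\begin{enumerate}
\item[(a)] Let $\beta=0$. Then \eqref{e:lim} holds for all $0<|\phi|<1$, all $k$ satisfying Assumption~\ref{a:k} and all root-$n$ estimators if and only if
\[
\kappa\ge\max\Big\{1,\ \frac{2(\alpha-1)}{\alpha+1}\Big\}.
\]
\item[(b)] If $\beta>0$, then $\kappa\ge1$ is sufficient for the same conclusion.
\item[(c)] For every $r\in(0,2)$ there are a model with $\beta=0$, Student's $t$ innovations and $\E|X_t|^r<\infty$, and a sequence $k$ satisfying Assumption~\ref{a:k}, such that both tests reject with probability tending to one for every nondegenerate root-$n$ estimator. For every $r\in(0,1)$ there is such a model with $\beta>0$.
\end{enumerate}
\end{cor}

\begin{rem}
The general theorems of \citet{Hog21} assume that the absolute residuals approximate the $|\eps_t|$ uniformly in $t$ and over $n^{-1/2}$-neighborhoods of $\theta$ (his Assumption~3). This fails whenever $\tau<2$. Indeed, by Lemmas~\ref{l:lln} and~\ref{l:conc} below, with probability tending to one there are polynomially many $t\le n$ with $|Y_{t-1}|>\sqrt n\sigma_t$ and $1\le|\eps_t|\le2$. At each of them, a change of at most $2/\sqrt n$ in $\phi$ makes the residual zero. So for $\tau<2$ our positive results do not follow from his theorems. Our negative results all have $\tau<2$ and do not contradict them.
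\end{rem}

\section{Two Examples}\label{s:ex}

Let $\beta=0$ and $D\ge2$, and let $\eps_t$ be standardized Student's $t$ with five degrees of freedom. Then $\alpha=5$, $b\asymp(n/k)^{1/5}$ and
\[
\E M_t^s=(3a)^{s/2}\,\frac{(1-s)(3-s)}{3\cos(\pi s/2)},\qquad -1<s<5,
\]
with the values at $s=1,3$ given by continuity.

\emph{No choice of $k$ works.} Take $a=1728/625$. Then $\kappa=1/2$ and $\E M_t^{-1/2}=35/24$, so $\tau\le1$ if and only if $|\phi|\ge24/35$. For such $\phi$, $\mu_n$ is at least of order $(n/k)^{1/2}$. The self-weighted QML fit of the correct model is therefore rejected with probability tending to one for every $k$ satisfying Assumption~\ref{a:k}.

\emph{Only large $k$ works.} Take $a=3\pi^2/16$, so that $\kappa=1$, and $\phi=(\E M_t^{-1/5})^{-5/6}\approx0.90$, so that $\tau=6/5$. Then $\mu_n\asymp(n^{3/4}/k)^{2/5}$. With the same estimator and under Assumption~\ref{a:k}, the tests have their nominal asymptotic size if $k/n^{3/4}\to\infty$, and asymptotic size one if $k/n^{3/4}\to0$.

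\section{Conclusion}\label{s:con}

Root-$n$ consistency alone does not make estimation negligible in extremal specification tests. Over the ARMA--GARCH class, the moment order two in \citet{Hog21} cannot be lowered. Within the first-order models of Assumptions~\ref{a:f}--\ref{a:k}, the critical order is $\max\{1,2(\alpha-1)/(\alpha+1)\}$ for ARCH errors with at least two lags, and one for errors with $\beta>0$.

We have not determined the boundary for ARCH errors with $D=1$. Nor have we shown that the condition of Theorem~\ref{t:garch}(a) is necessary for every $\beta>0$. Higher-order models and the finite-sample size of the distortions also remain to be studied.

\appendix
\numberwithin{equation}{section}

\section{Notation and Auxiliary Results}\label{app:aux}

Throughout, $n$ is large, $\ell=\lceil\log^2n\rceil$, and w.h.p.\ means with probability tending to one. The constants $c,C>0$ may change between lines. Let $\G_t=\sigma(\eps_j:j\le t)$. Sums over $t$ run over $1\le t\le n$. The function $\Fb$ is regularly varying with index $-\alpha$, and
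\begin{equation}\label{e:f}
(1+|x|)f(x)\le C\Fb(|x|),\qquad x\in\mathbb R.
\end{equation}
Also $p=b^{-\alpha+o(1)}$, $p\le b^{-2}$, $n^c\le b\le n^{1/4}$ and $\lambda\ge n^c$. In particular, $O(\ell)$ terms of any count are $o(\sqrt\lambda)$.

Let $T_d^0(x,y)$ be defined like $T_d(x,y)$, with the innovations in place of the residuals and the thresholds $\Fb^{-1}(px)$ and $\Fb^{-1}(py)$. We use one result of \citet{Hog21}, his Proposition~5, which concerns i.i.d.\ data only: $(T_1^0,\ldots,T_D^0)$ converges weakly to a vector of independent Brownian sheets. It is stated on $[0,1]^2$ and extends to any bounded square by rescaling $k$. A Brownian sheet along $(2-2z,2z)$ is twice a Brownian bridge. So \eqref{e:lim} follows if, for every $x_0\in(0,1)$,
\begin{equation}\label{e:goal}
T_d-T_d^0=o_{\p}(1)\quad\text{uniformly on }[x_0,1/x_0]^2,\qquad d\le D .
\end{equation}

\paragraph{The state of the process.}
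Put $\rho=|\phi|$ if $|\phi|>\sqrt\beta$. Otherwise choose $\rho\in(\sqrt\beta,1)$ with $\E[M_t^\kappa(\rho/M_t)^3]<1$, and let $\tau>3$ denote, in the proofs, the root of \eqref{e:tau} with $\rho$ in place of $|\phi|$. Fix $\eta>0$ and define
\[
\delta=\frac\eta{\sqrt n},\qquad V_t=\sum_{j\ge0}\rho^j\frac{\sigma_{t-j}}{\sigma_t},\qquad q_t=\min\{\delta V_t,1\}\ge\delta .
\]
These variables are $\G_{t-1}$-measurable. Since $\sqrt a|X_{j-1}|\le\sigma_j$, we have $\sqrt a|Y_{t-1}|\le\sigma_tV_t$. For a constant $K$ let
\[
B_t(r,s)=\{s<\sigma_t\le Ks,\ |Y_{t-1}|>r\sigma_t,\ V_t\le Kr\}.
\]
We call a constant \emph{stable} if it does not depend on $\eta$ and, in the setting of Theorem~\ref{t:garch}(b), can be taken the same for all small $\beta\ge0$.

\begin{lem}\label{l:tail}
For all $r,s>0$, $\p\{\sigma_t>s,V_t>r\}\le Cs^{-\kappa}r^{-\tau}$. If $\rho=|\phi|$, there is a $K_0\ge1$ such that $\p\{B_t(r,s)\}\ge cs^{-\kappa}r^{-\tau}$ for $r,s\ge1$ and $K\ge K_0$. The constants are stable.
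\end{lem}

From now on $K=4K_0$. Since $\sigma_t\ge\sqrt\omega$, Lemma~\ref{l:tail} gives $\p\{V_t>r\}\le Cr^{-\tau}$. Hence $\bar q=\E q_t$ satisfies
\begin{equation}\label{e:q}
\bar q\le C\delta^\tau\ \text{ if }\tau<1,\qquad \bar q\le C\delta\log n\ \text{ if }\tau\ge1 .
\end{equation}

\begin{lem}\label{l:lln}
Let $\rho=|\phi|$. If $r=r_n\ge1$ and $s=s_n\ge1$ satisfy $ns^{-\kappa}r^{-\tau}\ge n^{c'}$ for some $c'>0$, then $\sum_t\one_{B_t(r,s)}\ge cns^{-\kappa}r^{-\tau}$ w.h.p. If $\tau<1$, then $\sum_tq_t\le Cn\delta^\tau$ w.h.p. The constants $c$ and $C$ are stable.
\end{lem}

\begin{lem}\label{l:conc}
Fix $m\in\mathbb N$, and consider at most $n^C$ sequences of $\G_t$-measurable indicators $U_t$. For each, put $\Sigma=\sum_t\E[U_t\mid\G_{t-m}]$. Then w.h.p.\ all of them satisfy $|\sum_tU_t-\Sigma|\le\sqrt{\Sigma\ell}+\ell$.
\end{lem}

We mostly use Lemma~\ref{l:conc} together with Markov's inequality. If all the conditional expectations are bounded by one stationary sequence $H_t$, then
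\begin{equation}\label{e:count}
\textstyle\sum_tU_t=O_{\p}(n\E H_t+\ell)\quad\text{uniformly over the family.}
\end{equation}

\paragraph{An idealized filter.}
For a deterministic $\Delta\in[-\delta,\delta]$, the filter with parameter $(\phi+\Delta,\omega,a,\beta)$ and infinite past has location error, volatility and residual
\[
Z_t=\Delta Y_{t-1},\qquad
h_t^2=\sum_{j\ge0}\beta^j\big[\omega+a(X_{t-1-j}-Z_{t-1-j})^2\big],\qquad
e_t=\frac{X_t-Z_t}{h_t},
\]
where $0^0=1$. Note that
\begin{equation}\label{e:Z}
Z_{t+1}=\phi Z_t+\Delta X_t=(\phi+\Delta)Z_t+\Delta(X_t-Z_t).
\end{equation}
We measure the error of the filter by the $\G_{t-1}$-measurable variables
\[
W_t=\Big(\sum_{j\ge0}\beta^jZ_{t-1-j}^2\Big)^{1/2},\qquad \xi_t=W_t/h_t,\qquad \zeta_t=\xi_t+\delta .
\]

Fix $x_0$, and choose $K_1$ such that $\Fb(K_1b/2)\le px_0/2$ and $\Fb(2b/K_1)\ge2p/x_0$. Put $\epsilon_n=\ell^2/\sqrt n$, and let $\mathcal U$ be the set of integer powers of $1+\epsilon_n$ in $[b/K_1,K_1b]$. Let $\mathcal D$ be an $n^{-L}$-net of $[-\delta,\delta]$ of polynomial size that contains $\pm\delta$ and $\pm\delta/2$, where $L$ is a large constant. Define
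\begin{gather*}
I_t(u)=\one\{|\eps_t|>u\},\qquad I_t^\Delta(u)=\one\{|e_t|>u\},\qquad A_t(u)=|I_t^\Delta(u)-I_t(u)|,\\
S(u)=\sum_tI_t^\Delta(u),\qquad G(u)=\sum_t[I_t^\Delta(u)-I_t(u)],\qquad \bar G=\max_{\Delta\in\mathcal D,\,u\in\mathcal U}|G(u)|,\\
N_d(u,v)=\sum_t\big[I_t^\Delta(u)I_{t-d}^\Delta(v)-I_t(u)I_{t-d}(v)\big].
\end{gather*}
When arguments are omitted, a factor with index $t$ is evaluated at $u$ and a factor with index $t-d$ at $v$. All order symbols are uniform in $\Delta\in\mathcal D$, $u,v\in\mathcal U$, $d\le D$ and $x,y\in[x_0,1/x_0]$.

Let $\psi(z)=pz$ for $0\le z\le1$ and $\psi(z)=\Fb(b/z)$ for $z\ge1$. This function is continuous and increasing, and $\psi(2z)\le C\psi(z)$.

\begin{lem}\label{l:step}
With stable constants,
\begin{gather}
|h_t-\sigma_t|\le\sqrt aW_t,\quad |Z_t|\le C\zeta_th_t,\quad W_t\le C\delta\sigma_tV_t,\quad \min\{\zeta_t,1\}\le Cq_t,\label{e:det}\\
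\E[I_t(1-I_t^\Delta)\mid\G_{t-1}]\le C\Fb(u)q_t.\label{e:loss}
\end{gather}
Moreover, $\E[A_t\mid\G_{t-1}]\le C\psi(\zeta_t)$ for $u\in[b/K_1,K_1b]$.
\end{lem}

The last lemma links the idealized filter to the test statistics.

\begin{lem}\label{l:red}
Let $\widehat\theta$ be a root-$n$ estimator. On the event $|\widehat\phi-\phi|\le\delta$, let $\Delta$ be a point of $\mathcal D$ nearest to $\widehat\phi-\phi$. Then, on this event,
\begin{equation}\label{e:approx}
\max_{2\ell<t\le n}\frac{|\heps_t-e_t|}{1+|e_t|}=o_{\p}(\epsilon_n).
\end{equation}
Suppose also that $\bar G=o_{\p}(k)$. Then w.h.p.\ there are, for all $x$, points $u^-<u^+$ in $\mathcal U$, a bounded number of grid steps apart, with
\begin{equation}\label{e:thr}
S(u^+)-2\ell\le kx\le S(u^-)+2\ell,
\end{equation}
and likewise $v^-<v^+$ for $y$, such that
\begin{equation}\label{e:master}
\Xi_d^+-o_{\p}(\sqrt\lambda)\le\sqrt\lambda\,(T_d-T_d^0)(x,y)\le\Xi_d^-+o_{\p}(\sqrt\lambda).
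\end{equation}
Here
\[
\Xi_d^\pm:=N_d(u^\pm,v^\pm)+n\Fb(u^\pm)\Fb(v^\pm)-\lambda xy
=N_d(u^\pm,v^\pm)+O(p\bar G)+o(\sqrt\lambda).
\]
\end{lem}

The five lemmas are proved in Appendix~\ref{app:lem}. We record two further facts. By Lemma~\ref{l:conc}, w.h.p.
\begin{equation}\label{e:S}
S(u)=n\Fb(u)+G(u)+O(\sqrt{k\ell}),\qquad\text{where}\quad p\sqrt{k\ell}=o(\sqrt\lambda),\quad k\epsilon_n=o(\sqrt{k\ell}).
\end{equation}
Next, if a random variable $\eps$ has a density bounded by $C/(1+|x|)$, then
\begin{equation}\label{e:int}
\p\{|\eps-z|\le|z|/w\}\le C\min\{|z|,1\}/w,\qquad z\in\mathbb R,\ w>0 .
\end{equation}
For $w\ge2$ this holds because the interval lies in $\{|x|\ge|z|/2\}$. For $w<2$ it follows from the bound $\min\{C|z|/w,1\}$. By \eqref{e:f}, inequality \eqref{e:int} applies to $\eps_t$, and also to $\eps_t$ conditioned on $|\eps_t|>v$, uniformly in $v$.

\section{Proof of Theorem~\ref{t:arch}}\label{app:arch}

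Here $\beta=0$ and $\rho=|\phi|$. Put $\nu_n=\mu_n\sqrt\lambda=n^{1-\tau/2}b^{-2-\kappa}$. The theorem rests on an upper and a lower bound for the number of altered indicators.

\begin{prop}\label{p:up}
We have
\begin{align*}
p\sum_tA_t+\sum_t(A_tI_{t-d}+I_tA_{t-d})&=o_{\p}(\sqrt\lambda+\nu_n),\\
\sum_tA_tA_{t-d}&=O_{\p}(\nu_n)+o_{\p}(\sqrt\lambda).
\end{align*}
For each deterministic sequence $b'\in[b,n]$, $\sum_tA_t(b')=O_{\p}(n^{1-\tau/2}(b')^{-1-\kappa})+o_{\p}(k)$.
\end{prop}

\begin{prop}\label{p:low}
Let $w=w_n\to\infty$ satisfy $n\delta^\tau w^{-2-\kappa}\ge n^{c'}$ for some $c'>0$. Then w.h.p., for all $\Delta\in\mathcal D$ with $|\Delta|\ge\delta/2$,
\[
\#\{t\le n:\ |e_t|>w,\ |e_{t-2}|>w,\ |\eps_{t-2}|\le C\}\ge cn\delta^\tau w^{-2-\kappa},
\]
where $c$ and $C$ do not depend on $\eta$ or $w$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{t:arch}]
(a) We have $\nu_n=o(\sqrt\lambda)$ and
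\[
|N_d|\le\sum_t(A_tA_{t-d}+A_tI_{t-d}+I_tA_{t-d}).
\]
By Proposition~\ref{p:up}, $N_d$ and $p\bar G$ are $o_{\p}(\sqrt\lambda)$. In particular $\bar G=o_{\p}(k)$. Lemma~\ref{l:red} gives \eqref{e:goal} on the event $|\widehat\phi-\phi|\le\delta$. The probability of this event is arbitrarily close to one for large $\eta$.

(b), (c) Consider a subsequence on which $\mu_n$ is bounded away from zero, and work on the event
\begin{equation}\label{e:shell}
\delta/2\le|\widehat\phi-\phi|\le\delta .
\end{equation}
After passing to a further subsequence, one of two cases holds.

\emph{Case 1: $\nu_n=O(\lambda)$.} By Proposition~\ref{p:up}, $p\bar G=o_{\p}(\nu_n)$, so $\bar G=o_{\p}(k)$. Checking $I_{t-2}=0$ and $I_{t-2}=1$ separately shows that
\[
I_t^\Delta I_{t-2}^\Delta-I_tI_{t-2}\ge I_t^\Delta I_{t-2}^\Delta(1-I_{t-2})-A_tI_{t-2}-I_tA_{t-2}.
\]
Apply Proposition~\ref{p:low} with $w=K_1b$ to the first term on the right, and Proposition~\ref{p:up} to the others. By \eqref{e:master},
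\begin{equation}\label{e:drift}
T_2\ge T_2^0+\big(c\eta^\tau-o_{\p}(1)\big)\mu_n,
\end{equation}
where $c$ does not depend on $\eta$.

\emph{Case 2: $\nu_n/\lambda\to\infty$.} For a constant $\Lambda\ge1$, define $b'$ by $n^{1-\tau/2}(b')^{-2-\kappa}=\Lambda\lambda$. Then $b'/b\to\infty$. Since $(b')^{2+\kappa}\le p^{-2}$, also $pb'\to0$. By Markov's inequality and Proposition~\ref{p:up},
\[
S(b')\le\sum_tI_t(b')+\sum_tA_t(b')=o_{\p}(k)+O_{\p}(\lambda b')=o_{\p}(k).
\]
By \eqref{e:approx}, the order statistics in $T_2$ are therefore at most $2b'$ w.h.p. Proposition~\ref{p:low} with $w=4b'$ and \eqref{e:approx} give $T_2\ge(c\eta^\tau\Lambda-x_0^{-2})\sqrt\lambda-o(1)$ w.h.p. For large $\Lambda$, this tends to infinity.

If $\mu_n\to\infty$, then $T_2\to\infty$ on \eqref{e:shell} in both cases. For a nondegenerate estimator, finitely many events of the form \eqref{e:shell} cover a set of probability arbitrarily close to one. This proves (b).

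For (c), add $3\delta/4$ to the first component of any root-$n$ estimator. If $\eta$ is large, the new estimator satisfies \eqref{e:shell} with probability close to one. By \eqref{e:drift} or Case~2, for large $\eta$ both statistics exceed any prescribed constant with probability at least $3/4$ along the subsequence. This is incompatible with either limit in \eqref{e:lim}.
\end{proof}

\subsection{Proofs of Propositions~\ref{p:up} and~\ref{p:low}}

\begin{proof}[Proof of Proposition~\ref{p:up}]
\emph{One altered indicator.} Here $W_t=|Z_{t-1}|$ and $h_t^2=\omega+a(X_{t-1}-Z_{t-1})^2$. The event $\xi_t>w$ requires both $|Z_{t-1}|>w\sqrt\omega$ and $|X_{t-1}-Z_{t-1}|\le|Z_{t-1}|/(w\sqrt a)$. Since $|Z_{t-1}|\le C\delta\sigma_{t-1}V_{t-1}$, inequality \eqref{e:int} gives, for $w>0$,
\begin{align}
\p\{\xi_t>w\mid\G_{t-2}\}&\le C\min\{1,q_{t-1}/w\}\,\one\{\delta\sigma_{t-1}V_{t-1}>cw\},\label{e:xi}\\
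\p\{\xi_t>w,\ I_{t-1}=1\mid\G_{t-2}\}&\le Cp\min\{1,q_{t-1}/w\}.\label{e:xi2}
\end{align}
We integrate these bounds against $\mathrm d\psi$. On $(0,1)$ this measure is $p\,\mathrm dw$, and on $(1,\infty)$ it is the law of $b/|\eps_0|$. Using $\psi(\zeta_t)\le C[\psi(\xi_t)+p\delta]$ and $q_{t-1}\ge\delta$, we obtain
\begin{equation}\label{e:H}
\E[\psi(\zeta_t)\mid\G_{t-2}]\le CH_{t-1},\qquad
H_t:=q_t\Big[p\log n+\int_1^\infty\one\{\delta\sigma_tV_t>cw\}\frac{\mathrm d\psi(w)}w\Big].
\end{equation}
The integral is at most $\E|\eps_0|/b$, and $p\log n\le1/b$. So Lemma~\ref{l:step} and the same calculation with \eqref{e:xi2} yield
\begin{equation}\label{e:crude}
\E[A_t\mid\G_{t-2}]\le CH_{t-1}\le Cq_{t-1}/b,\qquad
\E[A_tI_{t-1}\mid\G_{t-2}]\le Cpq_{t-1}/b .
\end{equation}

We also need a sharper bound on $\E H_t$. Split according to $2^i<\delta V_t\le2^{i+1}$, $i\in\mathbb Z$. By Lemma~\ref{l:tail} and $\kappa<\tau<\kappa+1$,
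\[
\E\big[q_t\one\{\delta\sigma_tV_t>w\}\big]
\le C\delta^\tau w^{-\kappa}\sum_{i\in\mathbb Z}\min\{2^i,1\}2^{i(\kappa-\tau)}\le C\delta^\tau w^{-\kappa}.
\]
Moreover, by regular variation,
\[
\int_1^\infty w^{-1-\kappa}\,\mathrm d\psi(w)
=b^{-1-\kappa}\E\big[|\eps_0|^{1+\kappa};|\eps_0|\le b\big]\le Cb^{-1-\kappa}+p\,n^{o(1)} .
\]
Together with \eqref{e:q}, this gives
\begin{equation}\label{e:EH}
\E H_t\le C\delta^\tau b^{-1-\kappa}+p\,n^{-\min\{\tau,1\}/2+o(1)} .
\end{equation}
These bounds, and that of Lemma~\ref{l:step}, remain valid with $(b',\Fb(b'))$ in place of $(b,p)$. So \eqref{e:count} proves the last claim of the proposition.

\emph{One altered and one genuine exceedance.} By independence and \eqref{e:crude},
\[
\E[I_tA_{t-d}\mid\G_{t-d-2}]\le Cpq_{t-d-1}/b.
\]
The product $A_tI_{t-1}$ is covered by \eqref{e:crude}. For $d\ge2$, note that $V_{j+1}=1+\rho V_j\sigma_j/\sigma_{j+1}\le V_j(1+1/M_j)$. Hence $q_{j+1}\le2q_j$ if $I_j=1$. As $f$ is bounded and $q_j\ge\delta$, we also have $\E[q_{j+1}\mid\G_{j-1}]\le Cq_j\log n$. By \eqref{e:crude},
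\[
\E[A_tI_{t-d}\mid\G_{t-d-1}]\le Cb^{-1}\E[q_{t-1}I_{t-d}\mid\G_{t-d-1}]\le Cp(\log n)^Dq_{t-d}/b .
\]

\emph{Two altered indicators.} For $d\ge2$, two applications of \eqref{e:crude} give
\[
\E[A_tA_{t-d}\mid\G_{t-d-2}]\le CH_{t-d-1}/b.
\]
For $d=1$ we distinguish three situations.
\begin{itemize}
\item If $I_{t-1}=1$, the product is at most $A_tI_{t-1}$.
\item If $|X_{t-1}-Z_{t-1}|>|Z_{t-1}|$, then $\xi_t\le a^{-1/2}$, so $\E[A_t\mid\G_{t-1}]\le Cp\le C/b$. Given $\G_{t-3}$, the contribution is at most $CH_{t-2}/b$.
\item Otherwise $A_{t-1}=1$ forces $|Z_{t-1}|\ge|X_{t-1}-Z_{t-1}|>vh_{t-1}$, and so $\zeta_{t-1}>cb$ by \eqref{e:det}. This event lies in $\G_{t-2}$. Since $\psi(cb)$ is a positive constant, \eqref{e:H} bounds its probability given $\G_{t-3}$ by $CH_{t-2}$. By \eqref{e:crude}, the contribution is again at most $CH_{t-2}/b$.
\end{itemize}

\emph{Summation.} None of the final bounds depends on $\Delta$, $u$ or $v$. By \eqref{e:count}, \eqref{e:q} and \eqref{e:EH}, the first expression in the proposition is $O_{\p}(r_n+\ell)$ and the second is $O_{\p}(\nu_n+r_n+\ell)$, where
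\[
r_n=kb^{-1}n^{-\min\{\tau,1\}/2+o(1)} .
\]
If $\tau\ge1$, then $r_n/\sqrt\lambda=n^{o(1)}/b\to0$. If $\tau<1$, then $1+\kappa<2<\alpha$, and $r_n/\nu_n=pb^{1+\kappa}n^{o(1)}\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:low}]
Put $L_1=1+(2/\rho)^3\sqrt{\omega+a}$. On $B_j(1/\delta,L_1w)$ we have $L_1w<\sigma_j\le KL_1w$ and $1/2\le|Z_j|/\sigma_j\le K/\sqrt a$. Consider the four successive events
\[
|X_j-Z_j|\le1,\qquad \frac{X_{j+1}}{Z_{j+1}}\in[-2,-1],\qquad
|X_{j+2}-Z_{j+2}|\le1,\qquad \frac{X_{j+3}}{Z_{j+3}}\in[-2,-1].
\]
The event at time $i$ implies $|Z_i|/2\le|X_i|\le2|Z_i|$. Hence $\sigma_{i+1}\asymp|Z_i|$ and, by \eqref{e:Z}, $\rho/2\le|Z_{i+1}/Z_i|\le1$. Inductively, $|Z_i|\asymp\sigma_i\asymp w$ for $i=j,\ldots,j+3$.

Each event therefore confines $\eps_i$ to a subinterval of a fixed compact set. The four lengths are at least $c/w$, $c$, $c/w$ and $c$. As $f$ is continuous and positive, the intersection has probability at least $cw^{-2}$ given $\G_{j-1}$. On it, $h_{j+1}$ and $h_{j+3}$ are at most $\sqrt{\omega+a}$, so
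\[
\min\{|e_{j+1}|,|e_{j+3}|\}\ge\frac{2(\rho/2)^3|Z_j|}{\sqrt{\omega+a}}>w,\qquad |\eps_{j+1}|\le C .
\]
By Lemma~\ref{l:lln}, w.h.p.\ the event $B_j(1/\delta,L_1w)$ occurs for at least $cn\delta^\tau w^{-\kappa}$ indices $j\le n-3$. These indices do not depend on $\Delta$. Lemma~\ref{l:conc} with $m=4$ completes the proof.
\end{proof}

\section{Proofs of Theorem~\ref{t:garch} and Corollary~\ref{c:mom}}\label{app:garch}

We use two propositions for $\beta>0$.

\begin{prop}\label{p:gup}
We have $\bar G=O_{\p}(k\bar q)$ and $N_d(u,v)=\Fb(u)G(v)+o_{\p}(\sqrt\lambda+\lambda\bar q)$. If $|\phi|>\sqrt\beta$, then also $S(u)-S(u')=O_{\p}(\sqrt{k\ell})$ for adjacent points $u,u'$ of $\mathcal U$.
\end{prop}

\begin{prop}\label{p:glow}
In the setting of Theorem~\ref{t:garch}(b), there is a $\beta_0>0$, depending only on $f,\phi,\omega,a$, with the following property. If $0<\beta<\beta_0$, then $\tau<1$, and w.h.p.\ $G(u)\ge n\Fb(u)\delta^\tau$ for all $u\in\mathcal U$ and all $\Delta\in\mathcal D$ with $|\Delta|\ge\delta/2$.
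\end{prop}

\begin{proof}[Proof of Theorem~\ref{t:garch}]
By \eqref{e:q}, $\sqrt\lambda\,\bar q=O(\mu_n)+o(1)$. By Proposition~\ref{p:gup}, $\bar G=o_{\p}(k)$, so Lemma~\ref{l:red} applies and $\Xi_d^\pm/\sqrt\lambda=O_{\p}(\mu_n)+o_{\p}(1)$. Letting $\eta$ grow proves (a).

For (b), work on the event \eqref{e:shell}. By \eqref{e:thr} and Proposition~\ref{p:gup}, $S(u^-)=kx+O_{\p}(\sqrt{k\ell})$ and $S(v^-)=ky+O_{\p}(\sqrt{k\ell})$. Using \eqref{e:S} for $v^-$ and then for $u^-$, we find, up to $o_{\p}(\sqrt\lambda+\lambda\bar q)$,
\[
\Xi_d^-=\Fb(u^-)\big[G(v^-)+n\Fb(v^-)\big]-\lambda xy=ky\Fb(u^-)-\lambda xy=-py\,G(u^-).
\]
Proposition~\ref{p:glow} and \eqref{e:master} now give
\[
T_d\le T_d^0-c\eta^\tau\mu_n+o_{\p}(1+\mu_n),
\]
with $c$ independent of $\eta$. Both claims follow as in the last two paragraphs of the proof of Theorem~\ref{t:arch}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:mom}]
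(a) The leading term in \eqref{e:exp} is affine in $\gamma$. It equals $(1-\tau)/2$ at $\gamma=1$, and $[2-(2+\kappa)/\alpha-\tau]/2$ at $\gamma=1/2$. As $\phi$ varies, $\tau$ exceeds $\kappa$ and comes arbitrarily close to it. If $\kappa\ge1$ and $\kappa\ge2-(2+\kappa)/\alpha$, both endpoint values are negative for every $\phi$, and Theorem~\ref{t:arch}(a) applies. Otherwise one of them is positive for $|\phi|$ near one, and Theorem~\ref{t:arch}(b) applies for $\gamma$ near that endpoint. The inequality $\kappa\ge2-(2+\kappa)/\alpha$ is equivalent to $\kappa\ge2(\alpha-1)/(\alpha+1)$.

(b) Here $\tau>\kappa\ge1$, so Theorem~\ref{t:garch}(a) applies.

(c) For $\beta=0$, any $\kappa\in(0,2)$ is attained by $a=(\E|\eps_t|^\kappa)^{-2/\kappa}$, and Jensen's inequality gives $a>1$ and $\E\log M_t<0$. Choose $\kappa\in(r,2)$, take $\alpha$ with $2(\alpha-1)/(\alpha+1)>\kappa$, and argue as in (a). If $r<1$, choose instead $\kappa\in(r,1)$ and $\phi$ with $\tau<1$. The indices are continuous as $\beta\downarrow0$ (see the proof of Lemma~\ref{l:tail}), so $r<\kappa<\tau<1$ for small $\beta>0$. Apply Theorem~\ref{t:garch}(b) with $k=\lfloor n^\gamma\rfloor$ and $(1+\tau)/2<\gamma<1$.
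\end{proof}

\subsection{Proofs of Propositions~\ref{p:gup} and~\ref{p:glow}}

\begin{proof}[Proof of Proposition~\ref{p:gup}]
Constants in this proof may depend on $\beta$.

\emph{Moments of the filter error.} We have $W_{t+1}\le|Z_t|+W_t\le C\zeta_th_t$ and $h_{t+1}^2\ge(\beta+ae_t^2)h_t^2$. Hence
\begin{equation}\label{e:zeta}
\zeta_{t+1}\le\frac{C\zeta_t}{(\beta+ae_t^2)^{1/2}}+\delta\le C\zeta_t .
\end{equation}
Suppose that $|\phi|>\sqrt\beta$. By \eqref{e:Z} and the triangle inequality for the weighted $\ell^2$-norm,
\[
|\phi+\Delta|W_t\le W_{t+1}+\delta h_t/\sqrt a\le|Z_t|+\sqrt\beta W_t+\delta h_t/\sqrt a .
\]
So $\xi_t>w\ge1$ implies $|Z_t|\ge cwh_t$. Fix $m$. For $1\le j\le m$ we have $|X_{t-j}-Z_{t-j}|\le Ch_t$, and then \eqref{e:Z} gives $|Z_{t-j}|\ge cwh_t/2$. Therefore $|X_{t-j}-Z_{t-j}|\le C|Z_{t-j}|/w$ for all these $j$. Applying \eqref{e:int} $m$ times,
\begin{equation}\label{e:many}
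\p\{\xi_t>w\mid\G_{t-m-1}\}\le Cw^{-m}.
\end{equation}
For $m>2\alpha+2$ it follows that
\begin{equation}\label{e:mom}
\E[\zeta_t+\zeta_t^{2\alpha+2}\mid\G_{t-m-1}]\le Cq_{t-m}.
\end{equation}
Indeed, if $q_{t-m}$ is below a small constant, then $\zeta_t\le Cq_{t-m}$ by \eqref{e:det} and \eqref{e:zeta}. Otherwise we use \eqref{e:many}.

If $|\phi|\le\sqrt\beta$, then $\tau>3$ and $\max_{-m-D\le t\le n}q_t=o_{\p}(1)$ by Lemma~\ref{l:tail}. W.h.p.\ only the first alternative occurs, so \eqref{e:mom} holds for all indices needed below. This is enough for \eqref{e:count}.

\emph{Counts.} Potter's bound \citep[Proposition~B.1.9]{HF06} gives $\psi(z)\le Cp(z+z^{\alpha+1})$. By Lemma~\ref{l:step}, \eqref{e:mom} and \eqref{e:count}, $\sum_tA_t=O_{\p}(k\bar q)$, which proves the first claim. Next write $s=t-d$ and
\[
N_d=\sum_t(I_t^\Delta-I_t)I_s^\Delta+\sum_tI_t(I_s^\Delta-I_s).
\]
If $I_s^\Delta=1$, then $\zeta_t\le C(\zeta_s/b+\delta)$ by \eqref{e:zeta}. Also $\E[I_s^\Delta\mid\G_{s-1}]\le Cp(1+\zeta_s^{\alpha+1})$. Since $\delta\le1/b$,
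\[
\E[A_tI_s^\Delta\mid\G_{s-1}]\le Cp^2\big[\delta+(\zeta_s+\zeta_s^{2\alpha+2})/b\big].
\]
So the first sum is $O_{\p}(\lambda\delta+\lambda\bar q/b+\ell)=o_{\p}(\sqrt\lambda+\lambda\bar q)$. For the second sum, apply Lemma~\ref{l:conc} with $m=1$ to the positive and negative terms separately. It equals $\Fb(u)G(v)+O_{\p}(\sqrt{\lambda\bar q\ell}+\ell)$, and this error is $o_{\p}(\sqrt\lambda)$.

\emph{Adjacent thresholds.} Let $|\phi|>\sqrt\beta$ and $u'=(1+\epsilon_n)u$. If $\zeta_t\le cb$ with $c$ small, then $|Z_t|\le uh_t/2$ and $\sigma_t\le C(1+\zeta_t)h_t$ by \eqref{e:det}. The event $u<|e_t|\le u'$ then confines $\eps_t=(Z_t+h_te_t)/\sigma_t$ to two intervals. Each lies at some distance $z\ge cb/(1+\zeta_t)$ from zero and has length at most $C\epsilon_nz$. By \eqref{e:f} and Potter's bound, its conditional probability is at most $C\epsilon_np(1+\zeta_t^{\alpha+1})$. With \eqref{e:many}, we obtain
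\[
\p\{u<|e_t|\le u'\mid\G_{t-m-1}\}\le C\epsilon_np+Cb^{-m}.
\]
Take $m>2\alpha+2$ so large that $b^m\ge n$. Lemma~\ref{l:conc} gives $S(u)-S(u')=O_{\p}(k\epsilon_n+\ell)=O_{\p}(\sqrt{k\ell})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:glow}]
All constants in this proof are stable. By continuity, $\kappa<\tau\le1-c$ for small $\beta$. We compare lost and gained exceedances. By \eqref{e:loss} and Lemmas~\ref{l:lln} and~\ref{l:conc}, w.h.p.
\[
\sum_tI_t(1-I_t^\Delta)\le Cn\Fb(u)\delta^\tau .
\]

Let $w$ be a large constant and $\beta\le w^{-2}$. On $B_j(1/\delta,w)$ we have $w<\sigma_j\le Kw$ and $1/2\le|Z_j|/\sigma_j\le K/\sqrt a$, and $h_j\le Cw$ by \eqref{e:det}. Given $\G_{j-1}$, the event $|X_j-Z_j|\le1$ has probability at least $c/w$. On this event,
\[
h_{j+1}^2\le\omega+a+\beta h_j^2\le C,\qquad \sigma_{j+1}\ge cw .
\]
Then $|e_{j+1}|>u$ whenever $|\eps_{j+1}|>Cu/w$ and $\eps_{j+1}Z_{j+1}\le0$. So the conditional probability of $I_{j+1}^\Delta(1-I_{j+1})=1$ is at least
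\[
\tfrac12\Fb(Cu/w)-\Fb(u)\ge w^2\Fb(u).
\]
The inequality holds for large $w$ and then large $n$, because $\alpha>2$. By Lemma~\ref{l:lln}, w.h.p.\ $B_j(1/\delta,w)$ occurs at least $cn\delta^\tau w^{-\kappa}$ times. Lemma~\ref{l:conc} with $m=2$ gives, w.h.p.,
\[
\sum_tI_t^\Delta(1-I_t)\ge cw^{1-\kappa}n\Fb(u)\delta^\tau .
\]
Choose $w$ such that $cw^{1-\kappa}\ge C+1$ for all small $\beta$, and then $\beta_0\le w^{-2}$ small enough.
\end{proof}

\section{Proofs of Lemmas~\ref{l:tail}--\ref{l:red}}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{l:tail}]
\emph{Two random walk bounds.} These bounds are standard, and we prove them to keep track of the constants. Let $Q_0=1$, and let $Q_j$ be the product of the first $j$ terms of a positive, nondegenerate i.i.d.\ sequence. Suppose that $\E Q_1^\gamma=1$ and $\E[Q_1^\gamma\log^2Q_1]<\infty$ for some $\gamma>0$. With $J(x)=\min\{j:Q_j>x\}$, we claim that
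\begin{align}
\p\Big\{\sum_{j\ge0}Q_j>x\Big\}&\le Cx^{-\gamma}, &&x>0,\label{e:rw1}\\
\p\Big\{J(x)<\infty,\ \min_{j\le J(x)}Q_j\ge4^{-1/\gamma}\Big\}&\ge cx^{-\gamma}, &&x\ge1.\label{e:rw2}
\end{align}

By Doob's inequality, $\p\{\sup_jQ_j>y\}\le y^{-\gamma}$. Put $\vartheta=\E Q_1^{\gamma/2}<1$, and let $n_i$ be the number of $j$ with $2^{-i-1}x<Q_j\le2^{-i}x$. The strong Markov property at the first such $j$ gives
\[
\p\{n_i>l\}\le(2^{i+1}/x)^\gamma\sum_{j\ge l}\p\{Q_j>1/2\}\le C(2^i/x)^\gamma\vartheta^l .
\]
If $\sup_jQ_j\le x$ and $n_i\le(i+1)^2$ for all $i\ge0$, then $\sum_jQ_j\le12x$. A union bound proves \eqref{e:rw1}.

Let $\p^*$ be the law under which each factor is tilted by its $\gamma$-th power. Then $\E^*\log Q_1>0$, so $J=J(x)$ is $\p^*$-a.s.\ finite. The inequality of \citet[Theorem~1]{Lor70} bounds the mean overshoot:
\[
\E^*\log(Q_J/x)\le L_0:=\E^*[\log^2Q_1]/\E^*[\log Q_1].
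\]
Thus $Q_J\le xe^{2L_0}$ with $\p^*$-probability at least $1/2$. Under $\p^*$, $Q_j^{-\gamma}$ is a martingale, so $\inf_jQ_j\ge4^{-1/\gamma}$ with probability at least $3/4$. The likelihood ratio at time $J$ is $Q_J^{-\gamma}$, and \eqref{e:rw2} follows with $c=e^{-2\gamma L_0}/4$.

\emph{Change of measure.} Fix $t$, and let $\Pi_0=1$ and $\Pi_j=M_{t-1}\cdots M_{t-j}$. Then $\sigma_t^2=\omega\sum_{j\ge0}\Pi_j^2$. By \eqref{e:rw1} and \eqref{e:rw2} with $\gamma=\kappa$, $\p\{\sigma_t>x\}$ is at most $Cx^{-\kappa}$ for $x>0$ and at least $cx^{-\kappa}$ for $x\ge1$. From now on put
\[
Q_j=\rho^j/\Pi_j,\qquad R_j=\Pi_j\sigma_{t-j}=\Big(\omega\sum_{i\ge j}\Pi_i^2\Big)^{1/2}.
\]
The sequence $R_j$ decreases, $R_0=\sigma_t$, and $V_t=\sum_jQ_jR_j/R_0$. Let $\widetilde\p$ be the law under which the distribution of each $\eps_i$ is tilted by $M_i^\kappa$. By \eqref{e:tau}, $Q_1^\tau$ has $\widetilde\p$-mean one. So \eqref{e:rw1} and \eqref{e:rw2} hold for $Q_j$ under $\widetilde\p$ with $\gamma=\tau$.

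If $J$ is a stopping time of the backward sequence $\eps_{t-1},\eps_{t-2},\ldots$, then on $\{J<\infty\}$ the variable $\sigma_{t-J}$ is independent of the first $J$ steps and has the stationary law. Hence
\begin{equation}\label{e:stop}
\p\{J<\infty,R_J>y\}\le Cy^{-\kappa}\E[\Pi_J^\kappa;J<\infty]=Cy^{-\kappa}\widetilde\p\{J<\infty\}.
\end{equation}

\emph{Upper bound.} Let $J_i=\min\{j:Q_0+\cdots+Q_j>2^ir\}$. Then
\[
V_t\le r+\sum_{i\ge0}2^{i+1}r\,\one\{J_i<\infty\}R_{J_i}/R_0 .
\]
Put $g=(1+\tau/\kappa)/2>1$ and $C_0=1+2/(1-2^{1-g})$. If $\sigma_t>s$ and $V_t>C_0r$, then $J_i<\infty$ and $R_{J_i}>2^{-gi}s$ for some $i$. By \eqref{e:stop} and \eqref{e:rw1}, this has probability at most
\[
C\sum_{i\ge0}(2^{-gi}s)^{-\kappa}(2^ir)^{-\tau}\le Cs^{-\kappa}r^{-\tau},
\]
since $g\kappa<\tau$. Rescaling $r$ gives the first claim.

\emph{Lower bound.} Let $J=J(C_1r)$ with $C_1\ge1$, and let $\Omega_0$ be the event in \eqref{e:rw2} for $x=C_1r$ and $\gamma=\tau$. On $\Omega_0$ we have $\Pi_J\le1$ and $\Pi_j\le C\rho^j$ for $j\le J$. Require in addition that $1\le|\eps_{t-J-1}|\le2$ and $\Pi_J\sigma_{t-J-1}>s$. The three conditions together have probability at least
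\[
cs^{-\kappa}\E[\Pi_J^\kappa;\Omega_0]=cs^{-\kappa}\widetilde\p(\Omega_0)\ge cs^{-\kappa}(C_1r)^{-\tau}.
\]
As $a+\beta\ge1$, they imply $1\le M_{t-J-1}\le C$. From $\sigma_t^2=\omega\sum_{j\le J}\Pi_j^2+\Pi_{J+1}^2\sigma_{t-J-1}^2$ and $s\ge1$ we get
\[
s<\sigma_t\le C_2\Pi_J|X_{t-J-1}|,
\]
with $C_2\ge1$ independent of $C_1$. For $C_1=C_2$, it follows that $\rho^J|X_{t-J-1}|>r\sigma_t$.

All these events depend only on the $|\eps_i|$. Given these, the signs are independent and symmetric. So $Y_{t-1}=\sum_j\phi^jX_{t-1-j}$ satisfies $|Y_{t-1}|\ge\rho^J|X_{t-J-1}|$ with conditional probability at least $1/2$. Thus
\[
\p\{\sigma_t>s,\ |Y_{t-1}|>r\sigma_t\}\ge cs^{-\kappa}r^{-\tau}.
\]
On this event $V_t>\sqrt a\,r$. By the upper bound, the part on which $\sigma_t>Ks$ or $V_t>Kr$ has probability at most $C(K^{-\kappa}+K^{-\tau})s^{-\kappa}r^{-\tau}$. A large $K_0$ gives the second claim.

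\emph{Stability.} Let $\beta\downarrow0$ with $f,\phi,\omega,a$ fixed. By dominated convergence, $\E[M_t^z\log^iM_t]$ converges for $i=0,1,2$, locally uniformly in $z\in(-1,\alpha)$. Since $\kappa-\tau>-1$ at $\beta=0$, the indices $\kappa$ and $\tau$ converge to their values at $\beta=0$. So do $\vartheta$ and $L_0$ for both random walks. All constants above depend continuously on these quantities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lln}]
Truncate the series $\sigma_t^2=\omega\sum_j\Pi_j^2$ after $\ell$ terms. Insert the result in the series for $Y_{t-1}$ and $\sigma_tV_t$, and truncate these after $\ell$ terms. Since $\E M_t^{\kappa/2}<1$ and $\kappa/2\le1$, the three errors have moments of order $\kappa/2$ at most $Ce^{-c\ell}$. The true and truncated volatilities are at least $\sqrt\omega$. By the Cauchy--Schwarz inequality, $(\sigma_t,Y_{t-1}/\sigma_t,V_t)$ therefore differs from a $3\ell$-dependent stationary sequence by an error whose moment of order $\kappa/4$ is at most $Ce^{-c\ell}$.

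Let $g_n$ be a $1$-Lipschitz function of this triple with values in $[0,1]$. Truncation changes $\sum_tg_n$ by $o(1)$ in $L^1$, and the truncated sum has variance $O(\ell(n\E g_n+1))$. So
\[
\sum_tg_n=n\E g_n+O_{\p}\Big(\sqrt{\ell(n\E g_n+1)}\Big).
\]
For the first claim, take $g_n$ equal to one on the set defining $B_t(2r,2s)$ with constant $K_0$, and zero outside the set defining $B_t(r,s)$ with constant $4K_0$. Then use Lemma~\ref{l:tail}. For the second claim, take $g_n=q_t$ and use \eqref{e:q}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:conc}]
Along each residue class modulo $m$, the variables $U_t-\E[U_t\mid\G_{t-m}]$ are martingale differences bounded by one. Their conditional variances sum to at most $\Sigma$. By \citet[Theorem~1.6]{Fre75}, the probability that their sum exceeds $z$ in absolute value while $\Sigma\le j$ is at most $2\exp\{-z^2/[2(j+z)]\}$. For $z=(\sqrt{(j-1)\ell}+\ell)/m$, this is at most $2e^{-c\ell}$. Sum over $j=1,\ldots,n$, the residue classes and the family.
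\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:step}]
The first inequality in \eqref{e:det} is the triangle inequality. By \eqref{e:Z}, $|Z_t|\le W_t+\delta h_t/\sqrt a$, which gives the second. Since $\sigma_{t-i}V_{t-i}\le\rho^{-i}\sigma_tV_t$ and $\rho>\sqrt\beta$,
\[
W_t\le\delta\sum_{j\ge0}\beta^{j/2}|Y_{t-2-j}|
\le\frac{\delta\sigma_tV_t}{\sqrt a}\sum_{j\ge0}\beta^{j/2}\rho^{-j-1}\le C\delta\sigma_tV_t .
\]
If $q_t$ is below a small constant, then $h_t\ge\sigma_t/2$ and $\zeta_t\le Cq_t$. This proves the fourth inequality.

The first two inequalities give $|e_t-\eps_t|\le C\zeta_t(1+|\eps_t|)$. If $\zeta_t$ is below a small constant, $A_t=1$ therefore forces $\big||\eps_t|-u\big|\le C\zeta_tu$. By \eqref{e:f}, this has conditional probability at most $C\zeta_t\Fb(u)$. Together with the trivial bound $\Fb(u)$, this proves \eqref{e:loss}. For larger $\zeta_t$, $A_t=1$ forces $1+|\eps_t|>cb/\zeta_t$. This has conditional probability at most $C\Fb(b/\zeta_t)\le C\psi(\zeta_t)$.
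\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:red}]
Since $\E|Y_t|^{\kappa/2}<\infty$, for large $L$ we have w.h.p.\ $|Y_j|\le(n+|j|)^{L-2}$ for all $j\le n$. Rounding $\widehat\phi-\phi$ to $\Delta$ then changes each $\widehat X_j$, $2\le j\le n$, by $O(n^{-2})$. Let $t>2\ell$, and expand $\widehat\sigma_t^2$ in the same way as $h_t^2$. In both series, the terms with $j\ge\ell$ sum to $O(n^{-2})$ w.h.p. The nonzero coefficients with $j<\ell$ agree up to factors $1+O_{\p}(\ell/\sqrt n)$. As $h_t\ge\sqrt\omega$, we obtain $\widehat\sigma_t/h_t=1+O_{\p}(\ell/\sqrt n)$ uniformly in $t$. This proves \eqref{e:approx}.

Now let $\bar G=o_{\p}(k)$ and $\widehat u=|\heps|_{(\lfloor kx\rfloor+1)}$. By \eqref{e:S}, \eqref{e:approx} and the choice of $K_1$, w.h.p.\ $3b/(2K_1)\le\widehat u\le2K_1b/3$. Let $u^-$ and $u^+$ be the third grid points below and above $\widehat u$. By \eqref{e:approx}, w.h.p.\ for all $2\ell<t\le n$,
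\begin{equation}\label{e:sand}
I_t^\Delta(u^+)\le\one\{|\heps_t|>\widehat u\}\le\one\{|\heps_t|\ge\widehat u\}\le I_t^\Delta(u^-).
\end{equation}
Summing gives \eqref{e:thr}. By \eqref{e:f}, $n\Fb(u^-)-n\Fb(u^+)=O(k\epsilon_n)$. So \eqref{e:thr} and \eqref{e:S} imply
\[
n\Fb(u^\pm)=kx+O(\bar G+\sqrt{k\ell}),
\]
and likewise for $v^\pm$. This proves the second expression for $\Xi_d^\pm$.

By \eqref{e:sand}, the count in $T_d(x,y)$ lies, up to $O(\ell)$, between the values of $\sum_tI_t^\Delta I_{t-d}^\Delta$ at $(u^+,v^+)$ and at $(u^-,v^-)$. At any $(u,v)$, this sum equals
\[
N_d(u,v)+n\Fb(u)\Fb(v)+\sqrt\lambda\,T_d^0\big(\Fb(u)/p,\Fb(v)/p\big)+O(1).
\]
At $(u^\pm,v^\pm)$, the argument of $T_d^0$ is $(x,y)+o_{\p}(1)$ uniformly. Since $T_d^0$ converges weakly to a continuous process, \eqref{e:master} follows.
\end{proof}

\end{document}
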